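# A Sharp Coupling Threshold for the Generalized f-Projection Algorithm with Uncoordinated Vanishing Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed generalized $f$-projection algorithm of Li and Li for a system of two multivalued mixed variational inequalities in a Hilbert space. The operators are Lipschitz continuous and are strongly monotone in their first variables, with moduli $\mu_1,\mu_2$. The multivalued couplings are Hausdorff Lipschitz with closed values, and $L$ is the product of the four coupling constants. For given step sizes $\rho_1,\rho_2$, we prove that the algorithm converges strongly for all such systems and all vanishing nonsummable relaxation sequences if and only if
$$L<\mu_1\mu_2\quad\text{and}\quad \rho_1\rho_2L\le\psi(\rho_1\mu_1)\,\psi(\rho_2\mu_2),$$
where $\psi(m)=m$ for $m\le1$ and $\psi(m)=\sqrt{2m-1}$ for $m>1$. In this statement the dimension and the Lipschitz constants in the first variables are unrestricted. If the ratio of the two sequences has a positive finite limit, then $L<\mu_1\mu_2$ alone suffices. For relaxations with positive limits, the case treated by Li and Li, we determine the exact parameter region in which convergence is guaranteed, and we show that convergence is linear there.

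## 1. Introduction

A mixed variational inequality combines a monotone operator with a nonsmooth convex term, and many economic equilibrium models take this form [1]. Systems of such inequalities describe several equilibria that influence each other. Chang et al. [2] and Petrot [3] solved single-valued systems by projection and resolvent methods. Set-valued systems were treated by Jin [4] and Agarwal et al. [5], among others.

Li and Li [6] introduced a system of two multivalued mixed variational inequalities. Their algorithm combines the generalized $f$-projection of Wu and Huang [7] with the selection technique of Nadler [8]. It has step sizes $\rho_1,\rho_2$ and relaxation sequences $\alpha_n,\beta_n$. Their main result [6, Theorem 11] gives strong convergence when both forward steps are contractions, both relaxation sequences have positive limits, and the coupling satisfies two smallness conditions.

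For one single-valued inequality, it is known that contraction is not the only route to convergence. Fukushima [9] showed that the projection direction is a descent direction for the regularized gap function when the operator is smooth and strongly monotone. Zhu and Marcotte [10] placed such methods in a general framework, and Han and Lo [11] gave a descent method that converges for every regularization parameter. Mixed inequalities were considered by Panicucci et al. [12] and recently by Alshahrani [13], whose linear rate for the mixed problem uses a contractive step. Fox and Shamma [14] used storage functions and the derivatives of inputs and outputs to study game dynamics. Related gap function arguments for variational inequalities appear in [15, 16]. We borrow both the gap function and this use of increments.

In this paper we ask how much coupling the algorithm of [6] tolerates, under the assumptions on the data made there. Our main result, Theorem 11, gives the exact answer for arbitrary vanishing nonsummable relaxations, in the worst case over all Hilbert spaces and all Lipschitz constants in the first variables. The answer changes form at $\rho_i\mu_i=1$. If $\rho_i\mu_i\le1$ for both $i$, the algorithm converges throughout the range in which solvability is guaranteed. Otherwise a strictly smaller square root threshold applies. The proof rests on matching upper and lower bounds for the length of projected trajectories.

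Two further theorems cover relaxations that need not vanish. Theorem 10 gives a sufficient condition for arbitrary nonsummable relaxations and contains [6, Theorem 11]. Theorem 12 treats asymptotically proportional relaxations. For positive limits, it replaces the parameter conditions of [6] by necessary and sufficient ones.

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $K\subset H$ be nonempty, closed, and convex, and let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. We set $f=+\infty$ outside $K$. The metric projection onto a closed convex set $C$ is denoted by $P_C$, and the Hausdorff distance by $d_H$.

**Definition 1** (see [7]). For $\rho>0$ and $z\in H$, the generalized $f$-projection $P_K^{f,\rho}z$ is the unique minimizer of $\|z-y\|^2+2\rho f(y)$ over $y\in K$.

**Lemma 2** (see [7, 17]). *The mapping $P_K^{f,\rho}:H\to\operatorname{dom}f$ is nonexpansive, and $p=P_K^{f,\rho}z$ if and only if*
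$$\rho f(y)\ge\rho f(p)+\langle z-p,y-p\rangle,\qquad\forall y\in H.\tag{1}$$

Fix $\rho>0$. For $x\in\operatorname{dom}f$ and $w\in H$, put
$$d(x,w)=P_K^{f,\rho}(x-w)-x,\qquad a(x,w)=\|d(x,w)\|,$$
and define $R(x,w)\ge0$ by
$$\tfrac12R(x,w)^2=\sup_{z\in H}\left\{\langle w,x-z\rangle+\rho f(x)-\rho f(z)-\tfrac12\|x-z\|^2\right\}.\tag{2}$$
This is the regularized gap function, with the operator value treated as an independent variable. We omit the argument $(x,w)$ when it is clear.

**Lemma 3.** *We have $a\le R<\infty$. For $\alpha\in[0,1]$ and $k\in H$,*
$$R(x+\alpha d,w+k)^2\le(1-\alpha)(R^2-a^2)+\|d-k\|^2.\tag{3}$$
*In particular,*
$$R(x,w+k)^2\le R^2+2a\|k\|+\|k\|^2,\tag{4}$$
*and $R(x,\cdot)$ is $1$-Lipschitz.*

*Proof.* Let $p=x+d$, $g=-d-w$, and $D=\rho f(x)-\rho f(p)-\langle g,x-p\rangle$. By (1), $D\ge0$. For $x^+=(1-\alpha)x+\alpha p$, convexity and (1) give
$$\rho f(x^+)-\rho f(z)\le(1-\alpha)D+\langle g,x^+-z\rangle,\qquad\forall z\in H.$$
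Inserting this in (2) and maximizing over $z$, we get
$$R(x^+,w+k)^2\le2(1-\alpha)D+\|k-d\|^2.$$
For $\alpha=0$ and $k=0$, the choice $z=p$ attains this bound. Hence $R^2=2D+a^2$, and (3) follows. Taking $\alpha=0$ in (3) gives (4), whose right side is at most $(R+\|k\|)^2$. $\square$

**Definition 4.** Fix $0<m\le\ell$. A vector $k$ is *$\alpha$-admissible* at $(x,w)$ if
$$\langle k,d\rangle\ge\alpha ma^2,\qquad\|k\|\le\alpha\ell a.$$
Let $\kappa>0$ and $\bar\alpha\in(0,1]$. A function $V:\operatorname{dom}f\times H\to[0,\infty)$ is a *$\kappa$-potential for steps up to $\bar\alpha$* if every $V(x,\cdot)$ is $1$-Lipschitz and
$$V(x+\alpha d,w+k)\le V(x,w)-\kappa\alpha a\tag{5}$$
whenever $0\le\alpha\le\bar\alpha$ and $k$ is $\alpha$-admissible at $(x,w)$.

An $\alpha$-admissible vector satisfies
$$\|d-k\|^2\le(1-2\alpha m+\alpha^2\ell^2)a^2.\tag{6}$$
Since $\alpha a$ is the length of a step, a potential bounds the length of a trajectory. The next two lemmas show that the critical value of $\kappa$ for small steps, uniformly in $\ell$, is
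$$\psi(m)=\begin{cases}m,&0<m\le1,\\ \sqrt{2m-1},&m>1.\end{cases}\tag{7}$$

**Lemma 5.** *Let $0<m\le\ell$.*

(i) *If $\kappa,\bar\alpha\in(0,1]$ and $\sqrt{1-2\bar\alpha m+\bar\alpha^2\ell^2}\le1-\kappa\bar\alpha$, then $R$ is a $\kappa$-potential for steps up to $\bar\alpha$.*

(ii) *If $m>1$, there are $\kappa>\psi(m)$ and $\bar\alpha\in(0,1]$, depending only on $m$ and $\ell$, for which a $\kappa$-potential for steps up to $\bar\alpha$ exists.*

*Proof.* A superscript $+$ denotes evaluation at $(x+\alpha d,w+k)$.

(i) The function $\alpha\mapsto\sqrt{1-2\alpha m+\alpha^2\ell^2}$ is convex, so it is at most $1-\kappa\alpha$ on $[0,\bar\alpha]$. Since $2\kappa a\le R+a$,
$$(R-\kappa\alpha a)^2-(1-\kappa\alpha)^2a^2=(R-a)(R+a-2\kappa\alpha a)\ge(1-\alpha)(R^2-a^2).$$
Now (3) and (6) give $R^+\le R-\kappa\alpha a$.

(ii) Write $\psi=\psi(m)>1$. The function $\Gamma(\sigma)=(\sigma^{-1}+\psi^2\sigma)/2$ on $(0,\infty)$ has minimum $\psi$ at $1/\psi$ and increases strictly after that point. Choose $1/\psi<\sigma_1<\sigma_2<1$, and set
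$$N=\frac1{\sigma_2-\sigma_1},\qquad W=\min\{R,\;N\max\{\sigma_2R-a,0\}\},\qquad V=R+\varepsilon W,$$
where $\varepsilon>0$ satisfies
$$\sigma_2+2\varepsilon N\le1,\qquad\varepsilon N(2+\ell)<\Gamma(\sigma_1)-\psi.\tag{8}$$
As a function of $(R,a)\in[0,\infty)^2$, $W$ is nondecreasing in $R$ and $N$-Lipschitz in each variable. It equals $R$ when $a\le\sigma_1R$ and vanishes when $a\ge\sigma_2R$.

Let $w$ move along a line at unit speed, with $x$ fixed. Then $R$ and $a$ are $1$-Lipschitz and $W$ is $2N$-Lipschitz. Consider a point where $R$ and $W$ are differentiable.

- If $a>\sigma_2R$, then $W=0$ nearby, so $V'\le1$.
- If $R>0$ and $a\le\sigma_2R$, then (4) gives $R'\le a/R\le\sigma_2$, so $V'\le1$ by (8).
- If $R=0$, then $V$ has a minimum there, so $V'=0$.

Thus $V(x,\cdot)$ is $1$-Lipschitz.

It remains to verify (5). If $a=0$, then $k=0$ and there is nothing to prove. Let $a>0$. By (3) and (6),
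$$(R^+)^2\le R^2-\alpha(R^2+\psi^2a^2)+\alpha^2\ell^2a^2.$$
Concavity of the square root and $a\le R$ yield
$$R^+\le R-\alpha a\left[\Gamma(a/R)-\alpha\ell^2/2\right].$$
In particular, $R^+\le R$ when $\alpha\ell^2\le2\psi$, which we assume. Lemma 2 gives $|a^+-a|\le(2+\ell)\alpha a$. If $a\le\sigma_1R$, then
$$V^+\le(1+\varepsilon)R^+\le V-\alpha a\,(1+\varepsilon)(\psi-\alpha\ell^2/2).$$
If $a>\sigma_1R$, then $W^+\le W+N(2+\ell)\alpha a$, and so
$$V^+\le V-\alpha a\left[\Gamma(\sigma_1)-\varepsilon N(2+\ell)-\alpha\ell^2/2\right].$$
By (8), both coefficients of $\alpha a$ exceed a fixed $\kappa>\psi$ for all sufficiently small $\alpha$. $\square$

**Lemma 6.** *Let $m>0$, $\lambda>\psi(m)$, and $\gamma>0$. There exist a real Hilbert space $X$, a closed convex set $C\subset X$ containing $0$, a bounded linear operator $A$ with $\langle Az,z\rangle=m\|z\|^2$, a vector $j$ with $\|j\|=\gamma$, and $t_*>0$ with the following property. On $[0,t_*]$, the solution of*
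$$z'=P_C(z-Az-j)-z,\qquad z(0)=0,\tag{9}$$
*is injective, has nonvanishing derivative, and has length greater than $\gamma/\lambda$.*

*Proof.* We may dilate $C$, $j$, and $z$ by a common factor, so it suffices to obtain length greater than $\|j\|/\lambda$ with $j\ne0$. If $m\le1$, take $X=C=\mathbb R$, $A=m$, and $j=1$. Then $z'=-e^{-mt}$, and any large $t_*$ will do.

Let $m>1$ and $\psi=\psi(m)$. We construct a rapidly turning curve with a prescribed speed, and then fit the set $C$ to it.

*Step 1: the speed.* For a smooth $\sigma:[0,t_*]\to(0,1)$, define positive functions $\varphi,a_\infty,h$ by
$$\varphi'=-\tfrac12(1+\psi^2\sigma^2)\varphi,\quad\varphi(0)=1,\qquad a_\infty=\sigma\varphi,\qquad h=\frac{1+\sigma^2}{2\sigma}\varphi.$$
Take $t_*$ large, $\sigma(0)$ close to $1$, and $\sigma=1/\psi$ outside a short initial interval. Then $h(0)$ is close to $1$, and $\varphi(t)e^{t}$ is uniformly close to $1$. We can therefore fix $\sigma$ and $t_*$ so that
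$$\int_0^{t_*}a_\infty\,dt>\frac{h(0)}\lambda.\tag{10}$$

For a large parameter $\nu$, consider the scalar problem
$$(h-a)a'+ah'+a(h-a)+ma^2=3\nu^{-2}(mh+h')(h'+h''),\qquad a(0)=a_\infty(0).\tag{11}$$
Since $2a_\infty h-a_\infty^2=\varphi^2$, the left side at $a=a_\infty$ equals $\varphi\varphi'+(\varphi^2+\psi^2a_\infty^2)/2=0$. Also $h>a_\infty$. By continuous dependence on parameters, (11) has a solution $a$ on $[0,t_*]$ for large $\nu$, and $a\to a_\infty$ in $C^1$ as $\nu\to\infty$.

Put $b=h-a$, $q=a/h<1$, and $Y(t)=\nu\int_0^tq$. The functions $a,b,q$ have positive lower bounds independent of large $\nu$. All $O$-terms below are uniform in the time variables.

*Step 2: the curve.* Let $X=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, and let $\Omega$ be the skew operator of multiplication by $\mathrm i\omega$, $\omega\in[0,1]$. Set
$$A=mI-\nu\Omega,\qquad\mathbf c(s)(\omega)=\sqrt3\,e^{\mathrm i\omega s},\qquad\mathbf e(s)=\Omega\mathbf c(s),\qquad\mathbf n(s)=\Omega^2\mathbf c(s).$$
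Then $\mathbf c'=\mathbf e$ and $\mathbf e'=\mathbf n$. At equal arguments,
$$\|\mathbf c\|^2=3,\quad\|\mathbf e\|=1,\quad\langle\mathbf c,\mathbf e\rangle=\langle\mathbf e,\mathbf n\rangle=0,\quad\langle\mathbf c,\mathbf n\rangle=-1.$$
Evaluating these vectors at $Y(t)$, define
$$\begin{aligned}
x&=\nu^{-1}h\,\mathbf c,\\
p&=x+x'=a\,\mathbf e+\nu^{-1}(h+h')\,\mathbf c,\\
g&=x-Ax-p=b\,\mathbf e-\nu^{-1}(mh+h')\,\mathbf c.
\end{aligned}$$
We have
$$p'=\bigl(a'+q(h+h')\bigr)\mathbf e+\nu qa\,\mathbf n+\nu^{-1}(h'+h'')\,\mathbf c.$$
Using $qh=a$, $a+b=h$, and (11), we obtain
$$\langle g,p'\rangle=ba'+ah'+ab+ma^2-3\nu^{-2}(mh+h')(h'+h'')=0.\tag{12}$$

*Step 3: the convex set.* We claim that, for large $\nu$ and all $s,t\in[0,t_*]$,
$$\langle g(t),x(0)-p(t)\rangle\le0,\qquad\langle g(t),p(s)-p(t)\rangle\le0.\tag{13}$$
The first expression equals $-a(t)b(t)+O(\nu^{-1})$, so it is negative.

For the second, suppose first that $|s-t|\le1/\nu$. For $s_1,s_2$ between $s$ and $t$, we have $|Y(s_1)-Y(s_2)|\le1$. Hence
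$$\langle\mathbf n(Y(s_1)),\mathbf n(Y(s_2))\rangle\ge\tfrac35\cos1>0.$$
Since $g'=\nu qb\,\mathbf n+O(1)$ and $p'=\nu qa\,\mathbf n+O(1)$, it follows that $\langle g'(s_1),p'(s_2)\rangle>0$ for large $\nu$. By (12), for either order of $s$ and $t$,
$$\langle g(t),p(s)-p(t)\rangle=-\int_t^s\!\int_t^{s_2}\langle g'(s_1),p'(s_2)\rangle\,ds_1\,ds_2\le0.$$

Suppose next that $|s-t|\ge1/\nu$. With $\Phi(y)=3\int_0^1\omega^2\cos(\omega y)\,d\omega$,
$$\langle g(t),p(s)-p(t)\rangle=b(t)\bigl[a(s)\Phi(Y(s)-Y(t))-a(t)\bigr]+O(\nu^{-1}).\tag{14}$$
The function $\Phi$ is continuous, is less than $1$ away from $0$, and tends to $0$ at infinity. Moreover, $|Y(s)-Y(t)|\ge\nu|s-t|\min q\ge\min q$. So the value of $\Phi$ in (14) is at most a constant less than $1$, independent of $\nu$. Since $a'$ is uniformly bounded, there is $\eta>0$, independent of $\nu$, such that the bracket is below a fixed negative number when $|s-t|\le\eta$. When $|s-t|\ge\eta$, the value of $\Phi$ tends to $0$ uniformly as $\nu\to\infty$, and the same conclusion holds. This proves (13).

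Let $C_0$ be the closed convex hull of $\{x(0)\}\cup p([0,t_*])$. By (13), $p=P_{C_0}(x-Ax)$. Thus $z=x-x(0)$ solves (9) with $C=C_0-x(0)$ and $j=Ax(0)$. It is injective because $h>0$ and $Y$ is strictly increasing. Finally,
$$\|z'\|^2=a^2+3\nu^{-2}(h')^2\ge a^2>0,\qquad\|j\|^2=h(0)^2(1+3m^2\nu^{-2}).$$
For large $\nu$, (10) gives the required length. $\square$

## 3. The Multivalued System and the Algorithm

Let $S,T:H\times H\to H$ and $E,F:H\to2^H$. The system introduced in [6] asks for $x,y\in\operatorname{dom}f$, $u\in E(x)$, and $v\in F(y)$ such that
$$\begin{aligned}
\langle S(x,v),z-x\rangle+f(z)-f(x)&\ge0,\qquad\forall z\in K,\\
\langle T(y,u),z-y\rangle+f(z)-f(y)&\ge0,\qquad\forall z\in K.
\end{aligned}\tag{15}$$
We keep the assumptions on the data made in [6, Theorem 11]. All constants are positive, and $\mu_i\le r_i$.

**(A1)** $S$ is $\mu_1$-strongly monotone and $r_1$-Lipschitz in its first variable, and $\tau_1$-Lipschitz in its second. $T$ has the same properties with constants $\mu_2,r_2,\tau_2$.

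**(A2)** $E$ and $F$ have nonempty closed values, and for all $x,z\in H$,
$$d_H(E(x),E(z))\le\xi_1\|x-z\|,\qquad d_H(F(x),F(z))\le\xi_2\|x-z\|.$$

We write
$$L_1=\tau_1\xi_2,\qquad L_2=\tau_2\xi_1,\qquad L=L_1L_2.$$
Lemma 2 gives the following reformulation.

**Lemma 7** (see [6]). *Let $\rho_1,\rho_2>0$, $u\in E(x)$, and $v\in F(y)$. Then $(x,y,u,v)$ solves (15) if and only if*
$$x=P_K^{f,\rho_1}(x-\rho_1S(x,v)),\qquad y=P_K^{f,\rho_2}(y-\rho_2T(y,u)).$$

**Algorithm 8** (see [6, Algorithm 9]). Let $\rho_1,\rho_2>0$ and $\alpha_n,\beta_n\in[0,1]$. Starting from $x_0,y_0\in K$, $u_0\in E(x_0)$, and $v_0\in F(y_0)$, set
$$\begin{aligned}
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nP_K^{f,\rho_1}(x_n-\rho_1S(x_n,v_n)),\\
y_{n+1}&=(1-\beta_n)y_n+\beta_nP_K^{f,\rho_2}(y_n-\rho_2T(y_n,u_n)),
\end{aligned}\tag{16}$$
and choose $u_{n+1}\in E(x_{n+1})$ and $v_{n+1}\in F(y_{n+1})$ with
$$\begin{aligned}
\|u_{n+1}-u_n\|&\le\left(1+\tfrac1{n+1}\right)d_H(E(x_{n+1}),E(x_n)),\\
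\|v_{n+1}-v_n\|&\le\left(1+\tfrac1{n+1}\right)d_H(F(y_{n+1}),F(y_n)).
\end{aligned}\tag{17}$$

Such choices always exist. Nearest points to $u_n$ and $v_n$, when they exist, satisfy (17). Unlike [6], we permit zero relaxations, so either variable may pause. Any sequence $(x_n,y_n,u_n,v_n)$ produced in this way is called a *run*. We say that a run *converges* if it converges strongly to a solution of (15).

The iterates need not lie in $\operatorname{dom}f$, so we evaluate the gap function along auxiliary sequences. Let $p_n=P_K^{f,\rho_1}(x_n-\rho_1S(x_n,v_n))$, and define
$$\tilde x_0=p_0,\quad\tilde x_{n+1}=(1-\alpha_n)\tilde x_n+\alpha_np_n,\quad e_n=x_n-\tilde x_n,\quad w_n=\rho_1S(x_n,v_n)-e_n.$$
Then $\tilde x_n\in\operatorname{dom}f$. With $\rho=\rho_1$, we have $d_n:=d(\tilde x_n,w_n)=p_n-\tilde x_n$, and
$$\tilde x_{n+1}=\tilde x_n+\alpha_nd_n,\qquad e_{n+1}=(1-\alpha_n)e_n,\qquad x_{n+1}-x_n=\alpha_n(d_n-e_n).\tag{18}$$
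Define $\tilde y_n,\hat e_n,\hat w_n,\hat d_n$ in the same way from the second line of (16). Put
$$a_n=\|d_n\|,\qquad b_n=\|\hat d_n\|,\qquad\varepsilon_n=\alpha_n\|e_n\|+\beta_n\|\hat e_n\|.$$
By telescoping, $\sum\varepsilon_n\le\|e_0\|+\|\hat e_0\|$.

**Lemma 9.** *Assume (A1) and (A2), and consider any run.*

(i) *Let $c_i>\rho_iL_i$ for $i=1,2$. There is a constant $B$ such that, for all large $n$,*
$$\begin{aligned}
w_{n+1}-w_n&=k_n+h_n,&\|h_n\|&\le c_1\beta_nb_n+B\varepsilon_n,\\
\hat w_{n+1}-\hat w_n&=\hat k_n+\hat h_n,&\|\hat h_n\|&\le c_2\alpha_na_n+B\varepsilon_n.
\end{aligned}$$
*Here $k_n$ is $\alpha_n$-admissible at $(\tilde x_n,w_n)$ for $(\rho,m,\ell)=(\rho_1,\rho_1\mu_1,\rho_1r_1)$, and $\hat k_n$ is $\beta_n$-admissible at $(\tilde y_n,\hat w_n)$ for $(\rho,m,\ell)=(\rho_2,\rho_2\mu_2,\rho_2r_2)$.*

(ii) *If $\sum\alpha_n=\sum\beta_n=\infty$ and $\sum(\alpha_na_n+\beta_nb_n)<\infty$, then the run has finite length and converges.*

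*Proof.* (i) The vector $k_n=\rho_1[S(x_n+\alpha_nd_n,v_n)-S(x_n,v_n)]$ is admissible by (A1). The remainder is
$$h_n=\rho_1[S(x_{n+1},v_{n+1})-S(x_n+\alpha_nd_n,v_n)]+\alpha_ne_n.$$
By (17) and (18),
$$\|h_n\|\le(1+\rho_1r_1)\alpha_n\|e_n\|+\left(1+\tfrac1{n+1}\right)\rho_1L_1\beta_n(b_n+\|\hat e_n\|).$$
This gives the first estimate, and the second is symmetric.

(ii) By (17) and (18), the increments of all four sequences are summable in norm. Let $(x,y,u,v)$ be the limit. Since
$$\operatorname{dist}(u,E(x))\le\|u-u_n\|+\xi_1\|x_n-x\|\to0,$$
we have $u\in E(x)$, and likewise $v\in F(y)$. As $\sum\alpha_n=\infty$, we have $e_n\to0$. Hence $a_n\to\|P_K^{f,\rho_1}(x-\rho_1S(x,v))-x\|$, and this limit is zero because $\sum\alpha_na_n<\infty$. The same argument applies to $b_n$, and Lemma 7 finishes the proof. $\square$

## 4. Existence and Sharp Convergence Theorems

For $i=1,2$ and $s\ge0$, put
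$$\Lambda_i=\mu_i+\mathrm i\sqrt{r_i^2-\mu_i^2}\in\mathbb C,\qquad\theta_i(s)=|1-s\Lambda_i|=\sqrt{1-2s\mu_i+s^2r_i^2},$$
and define
$$M_i(s)=\frac{1-\theta_i(s)}s\quad(s>0),\qquad M_i(0)=\mu_i.\tag{19}$$
Since $\theta_i$ is convex with $\theta_i(0)=1$ and $\theta_i'(0)=-\mu_i$, the function $M_i$ is continuous and nonincreasing on $[0,\infty)$.

**Theorem 10.** *Assume (A1) and (A2). Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\sum\alpha_n=\sum\beta_n=\infty$, and put $\alpha=\limsup\alpha_n$ and $\beta=\limsup\beta_n$. Suppose that $M_1(\alpha\rho_1)>0$, $M_2(\beta\rho_2)>0$, and*
$$L<\min\{M_1(\alpha\rho_1),\rho_1^{-1}\}\cdot\min\{M_2(\beta\rho_2),\rho_2^{-1}\}.\tag{20}$$
*Then (15) has a solution, and every run of Algorithm 8 converges.*

*Proof.* Choose
$$0<\kappa_1<\min\{\rho_1M_1(\alpha\rho_1),1\},\qquad0<\kappa_2<\min\{\rho_2M_2(\beta\rho_2),1\}$$
such that
$$\rho_1\rho_2L<\kappa_1\kappa_2.\tag{21}$$
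By continuity of $M_1$, there is $\bar\alpha\in(0,1]$ with $\theta_1(\bar\alpha\rho_1)\le1-\kappa_1\bar\alpha$ and $\alpha_n\le\bar\alpha$ for large $n$. The same holds for the second variable. Lemma 5(i) thus supplies a $\kappa_1$-potential $V$ and a $\kappa_2$-potential $\hat V$ that apply to all late steps. The rest of the proof uses only these potentials and (21).

Choose $c_i>\rho_iL_i$ with $c_1c_2<\kappa_1\kappa_2$, and then $\omega$ with $c_1/\kappa_2<\omega<\kappa_1/c_2$. Let $U_n=V(\tilde x_n,w_n)+\omega\hat V(\tilde y_n,\hat w_n)$. In Lemma 9(i), apply (5) to $k_n,\hat k_n$ and the Lipschitz property to $h_n,\hat h_n$. For large $n$ this gives
$$U_{n+1}\le U_n-(\kappa_1-\omega c_2)\alpha_na_n-(\omega\kappa_2-c_1)\beta_nb_n+(1+\omega)B\varepsilon_n.$$
Since $U_n\ge0$ and $\sum\varepsilon_n<\infty$, we obtain $\sum(\alpha_na_n+\beta_nb_n)<\infty$. Lemma 9(ii) applies. $\square$

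We now come to the main result.

**Theorem 11.** *Fix positive numbers $\mu_i,\tau_i,\xi_i,\rho_i$ for $i=1,2$, and let $L=\tau_1\tau_2\xi_1\xi_2$. The following statements are equivalent.*

(a) *Every run of Algorithm 8 converges, for every system (15) in any real Hilbert space that satisfies (A1) and (A2) with these constants and some finite $r_1,r_2$, and for all $\alpha_n,\beta_n\in(0,1]$ with*
$$\alpha_n\to0,\qquad\beta_n\to0,\qquad\sum\alpha_n=\sum\beta_n=\infty.\tag{22}$$

(b) *With $\psi$ as in (7),*
$$L<\mu_1\mu_2\qquad\text{and}\qquad\rho_1\rho_2L\le\psi(\rho_1\mu_1)\,\psi(\rho_2\mu_2).\tag{23}$$

*Under (b), zero relaxations may also be allowed. If (b) fails, then (a) fails for a system with $f=0$ and affine $S,T$, along a run in which $u_{n+1}$ and $v_{n+1}$ are nearest points to $u_n$ and $v_n$ in $E(x_{n+1})$ and $F(y_{n+1})$.*

*Proof.* Write $m_i=\rho_i\mu_i$.

*Sufficiency.* If $m_1,m_2\le1$, apply Theorem 10 with $\alpha=\beta=0$. Otherwise we may assume $m_1>1$. For small steps, Lemma 5(ii) gives the first variable a $\kappa_1$-potential with $\kappa_1>\psi(m_1)$. For small steps, the second variable has a $\kappa_2$-potential for every positive $\kappa_2<\psi(m_2)$, by Lemma 5(i) if $m_2\le1$ and by Lemma 5(ii) if $m_2>1$. By (23), we can arrange (21). Since $\alpha_n,\beta_n\to0$, the second paragraph of the proof of Theorem 10 gives convergence.

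*Necessity.* If $L\ge\mu_1\mu_2$, put $\xi=\mu_1\mu_2/(\tau_1\tau_2\xi_2)\le\xi_1$. Take $H=K=\mathbb R$, $f=0$, and
$$S(x,v)=\mu_1x-\tau_1v-1,\quad T(y,u)=\mu_2y-\tau_2u,\quad E(x)=\{\xi x\},\quad F(y)=\{\xi_2y\}.$$
The equation $T(y,\xi x)=0$ forces $S(x,\xi_2y)=-1$, so (15) has no solution.

It remains to treat the case $\rho_1\rho_2L>\psi(m_1)\psi(m_2)$. We let the two variables move in turn along the curves of Lemma 6. The length travelled by each variable will be enough to set the other in motion again.

*Step 1: two polygons.* Choose $\lambda_i>\psi(m_i)$ with $\lambda_1\lambda_2=\rho_1\rho_2L$, and put $\gamma_1=\rho_1L_1$ and $\gamma_2=\lambda_2$. Then
$$\frac{\gamma_2}{\rho_2\tau_2}=\xi_1\frac{\gamma_1}{\lambda_1},\qquad\frac{\gamma_1}{\rho_1\tau_1}=\xi_2\frac{\gamma_2}{\lambda_2}.\tag{24}$$
Apply Lemma 6 to $(m_i,\lambda_i,\gamma_i)$ to obtain $X_i,C_i,A_i,j_i$ and a time $t_i$. For each $i$, consider the Euler polygon
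$$z_0=0,\qquad z_{l+1}=\left(1-\frac{t_i}N\right)z_l+\frac{t_i}NP_{C_i}(z_l-A_iz_l-j_i),\qquad0\le l<N.$$
The vector field in (9) is globally Lipschitz. So, as $N\to\infty$, these polygons and their velocities converge uniformly to the solution of (9) and its velocity. Consequently there are $\eta>0$ and an integer $N_0\ge\max\{t_1,t_2\}$ such that, for $N\ge N_0$,
$$\sum_{l<N}\|z_{l+1}-z_l\|>\frac{\gamma_i}{\lambda_i},\qquad\|z_N\|>\eta,\tag{25}$$
$$\|z_{l+1}-z_{l'}\|\ge\|z_{l+1}-z_l\|>0,\qquad0\le l'\le l<N.\tag{26}$$
To check (26), note that the limiting velocity is continuous and nonzero. Hence increments within a fixed short time of each other have positive inner products, which gives (26) for nearby indices. For the other indices, injectivity bounds the left side below by a positive constant, while the increments tend to zero.

*Step 2: the operators.* Let
$$H=\ell^2(X_1)\oplus\ell^2(X_2)\oplus\mathbb R\iota,$$
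where $\iota$ is a unit vector. Let $K$ consist of the points whose $X_i$-coordinates all lie in $C_i$, for $i=1,2$, and whose $\iota$-coordinate is zero. Take $f=0$. Since $0\in C_i$, the projection $P_K$ acts coordinatewise.

Let $\mathcal A_i$ act as $A_i$ on each copy of $X_i$ and as $m_iI$ on the remaining summands. The operators
$$S(x,v)=\rho_1^{-1}\mathcal A_1x+\tau_1v,\qquad T(y,u)=\rho_2^{-1}\mathcal A_2y+\tau_2u$$
satisfy (A1) with $r_i=\|\mathcal A_i\|/\rho_i$. The recursion (16) acts coordinatewise. A coordinate of $x_n$ that starts at zero stays there as long as the same coordinate of $v_n$ is zero, and likewise for $y_n$ and $u_n$.

*Step 3: the sequences.* Let $x_0=y_0=u_0=0$. Let $v_0$ equal $j_1/(\rho_1\tau_1)$ in the first copy of $X_1$ and zero elsewhere. We prescribe $\alpha_n,\beta_n,u_n,v_n$ and compute $x_n,y_n$ from (16). Round $k=1,2,\dots$ has two halves, each of $N=N_0+k$ steps.

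In the first half, take $\alpha_n=t_1/N$ and $\beta_n=0$, and keep $v_n$ fixed. At its start, the $k$th $X_1$-coordinates of $x_n$ and $v_n$ are $0$ and $j_1/(\rho_1\tau_1)$. So this coordinate of $x_n$ traverses the first polygon. Meanwhile, move the $k$th $X_2$-coordinate of $u_n$ along the segment from $0$ to $j_2/(\rho_2\tau_2)$, with step lengths proportional to those of the polygon. Keep the other coordinates of $u_n$ fixed.

In the second half, take $\alpha_n=0$ and $\beta_n=t_2/N$, and keep $u_n$ fixed. The $k$th $X_2$-coordinate of $y_n$ traverses the second polygon. Meanwhile, move the $(k+1)$st $X_1$-coordinate of $v_n$ from $0$ to $j_1/(\rho_1\tau_1)$ in the same proportional way. This prepares the next round.

By (24)–(26), for all $l\le n$,
$$\begin{aligned}
\|u_{n+1}-u_n\|&<\xi_1\|x_{n+1}-x_l\|&&\text{if }u_{n+1}\ne u_n,\\
\|v_{n+1}-v_n\|&<\xi_2\|y_{n+1}-y_l\|&&\text{if }v_{n+1}\ne v_n.
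\end{aligned}\tag{27}$$
For $n$ in round $k$, these inequalities hold even if the right sides are computed from the $k$th $X_1$-coordinate and the $k$th $X_2$-coordinate alone, respectively.

We next make all relaxations positive, keeping $u_n,v_n$ unchanged and recomputing $x_n,y_n$. For $k\ge2$, the $k$th $X_1$-coordinate of $x_n$ is zero until the second half of round $k-1$, whatever the earlier relaxations are. Up to the middle of round $k$, the only new relaxations that affect it are the $\alpha_n$ of that half, and it depends on them continuously. Choose these positive, less than $1/k$, and so small that two properties persist: the finitely many strict inequalities (27) for this coordinate, and the fact that its norm exceeds $\eta$ at the middle of round $k$. Treat the $\beta_n$ in the first half of each round in the same way. Now $\alpha_n,\beta_n\in(0,1]$, and (22) and (27) hold.

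*Step 4: the multivalued mappings.* Define
$$E(x)=\{u_l+\xi_1\|x-x_l\|\,\iota:l\ge0\},\qquad F(y)=\{v_l+\xi_2\|y-y_l\|\,\iota:l\ge0\}.$$
These are unions of $\xi_1$-Lipschitz and $\xi_2$-Lipschitz single-valued mappings, respectively. Their values are closed, because $u_l,v_l\perp\iota$ and $\|u_l\|,\|v_l\|\to\infty$. Thus (A2) holds. Also $u_n\in E(x_n)$ and $v_n\in F(y_n)$.

The distance from $u_n$ to the $l$th point of $E(x_{n+1})$ is at least
$$\max\{\|u_l-u_n\|,\ \xi_1\|x_{n+1}-x_l\|\}\ge\|u_{n+1}-u_n\|.$$
For $l\le n$, this inequality follows from (27). For $l>n$, it holds because every coordinate of $u_n$ moves monotonically along a segment. Hence $u_{n+1}$ is a nearest point to $u_n$ in $E(x_{n+1})$. The same argument applies to $v_{n+1}$, so we have constructed a run.

This run does not converge. The sequences $u_n$ and $v_n$ are unbounded, and $x_n$ has no strong limit because, for every $k$, its $k$th $X_1$-coordinate has norm greater than $\eta$ at the middle of round $k$. $\square$

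The factors $\rho_i^{-1}$ in (20) and the second restriction in (23) disappear when the two relaxation sequences are asymptotically proportional.

**Theorem 12.** *For $\alpha,\beta\in[0,1]$, consider the condition*
$$M_1(\alpha\rho_1)>0,\qquad M_2(\beta\rho_2)>0,\qquad L<M_1(\alpha\rho_1)\,M_2(\beta\rho_2).\tag{28}$$

(i) *Assume (A1) and (A2). Let $\alpha_n,\beta_n\in(0,1]$, $\sum\alpha_n=\infty$, and $\beta_n/\alpha_n\to\chi\in(0,\infty)$. If (28) holds with $\alpha=\limsup\alpha_n$ and $\beta=\limsup\beta_n$, then every run of Algorithm 8 converges.*

(ii) *If, in addition, $\alpha_n\to\alpha>0$, then the distance $\Delta_n$ from $(x_n,y_n,u_n,v_n)$ to its limit satisfies*
$$\limsup_{n\to\infty}\Delta_n^{1/n}\le\max\left\{\sqrt{1-\alpha},\sqrt{1-\beta},\lambda\right\}<1,$$
*where $\lambda$ is the spectral radius of*
$$\begin{pmatrix}\theta_1(\alpha\rho_1)&\beta\rho_1L_1\\ \alpha\rho_2L_2&\theta_2(\beta\rho_2)\end{pmatrix}.\tag{29}$$

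(iii) *Conversely, suppose that positive constants $\mu_i\le r_i$, $\tau_i,\xi_i,\rho_i$ and $\alpha,\beta\in(0,1]$ violate (28). Then some system in $\mathbb R^5$ satisfying (A1) and (A2) with these constants has a nonconvergent run with $\alpha_n\equiv\alpha$ and $\beta_n\equiv\beta$.*

*Proof.* Abbreviate $M_1=M_1(\alpha\rho_1)$ and $M_2=M_2(\beta\rho_2)$.

(i) Choose $0<\kappa_i<\rho_iM_i$ and $c_i>\rho_iL_i$ with $c_1c_2<\kappa_1\kappa_2$. For large $n$,
$$\theta_1(\alpha_n\rho_1)\le1-\kappa_1\alpha_n,\qquad\theta_2(\beta_n\rho_2)\le1-\chi\kappa_2\alpha_n.$$
Apply Lemma 9(i) with slightly smaller constants $c_i$, and use (6). For large $n$ we get, componentwise,
$$\begin{pmatrix}\|d_n-(w_{n+1}-w_n)\|\\ \|\hat d_n-(\hat w_{n+1}-\hat w_n)\|\end{pmatrix}\le(I-\alpha_nG)\begin{pmatrix}a_n\\b_n\end{pmatrix}+B\varepsilon_n\begin{pmatrix}1\\1\end{pmatrix},\qquad G=\begin{pmatrix}\kappa_1&-\chi c_1\\-c_2&\chi\kappa_2\end{pmatrix}.\tag{30}$$

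Give $\mathbb R^2$ the norm $(s^2+\omega t^2)^{1/2}$ with $\omega=\chi c_1/c_2$. Then $G$ is self-adjoint. Its trace and determinant are positive, so its smaller eigenvalue $\delta$ is positive. For large $n$ the matrix $I-\alpha_nG$ has nonnegative entries, so its norm is its larger eigenvalue, $1-\delta\alpha_n$.

Let $R_n$ and $\hat R_n$ be the values of $R$ at $(\tilde x_n,w_n)$ and $(\tilde y_n,\hat w_n)$, with $\rho=\rho_1$ and $\rho=\rho_2$, respectively. Put $Z_n=(R_n^2+\omega\hat R_n^2)^{1/2}$ and $B'=B\sqrt{1+\omega}$. By (3) and (30),
$$\begin{aligned}
Z_{n+1}^2\le{}&(1-\alpha_n)(R_n^2-a_n^2)+\omega(1-\beta_n)(\hat R_n^2-b_n^2)\\
&+\left[(1-\delta\alpha_n)(a_n^2+\omega b_n^2)^{1/2}+B'\varepsilon_n\right]^2.
\end{aligned}$$
The Euclidean triangle inequality now gives
$$Z_{n+1}\le\max\left\{\sqrt{1-\alpha_n},\sqrt{1-\beta_n},1-\delta\alpha_n\right\}Z_n+B'\varepsilon_n.\tag{31}$$
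For some $\delta'>0$, the maximum is eventually at most $1-\delta'\alpha_n$. Summing (31) gives $\sum\alpha_nZ_n<\infty$. Since $a_n\le Z_n$, $\sqrt\omega\,b_n\le Z_n$, and $\beta_n/\alpha_n\to\chi$, Lemma 9(ii) applies.

(ii) By (18), $\limsup\varepsilon_n^{1/n}\le\max\{1-\alpha,1-\beta\}$. Hence (31) yields
$$\limsup Z_n^{1/n}\le\max\left\{\sqrt{1-\alpha},\sqrt{1-\beta},1-\delta\alpha\right\}<1.$$
The increments of the run are $O(Z_n+\varepsilon_n)$, so $\Delta_n$ satisfies the same bound. As $\kappa_i\uparrow\rho_iM_i$ and $c_i\downarrow\rho_iL_i$, the matrix $I-\alpha G$ decreases entrywise to (29). Thus $1-\delta\alpha$ decreases to $\lambda$, which proves the assertion.

(iii) Let $H=\mathbb C\times\mathbb C\times\mathbb R$, $K=\mathbb C\times\{0\}\times\{0\}$, and $f=0$. We identify $K$ with $\mathbb C$. Let $B_i$ be multiplication by $\Lambda_i$ on the first factor and by $\mu_i$ on the others. Set
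$$S(x,v)=B_1x+\tau_1v,\qquad T(y,u)=B_2y+\tau_2u,$$
$$E(z,z',t)=K\cup(\{0\}\times\{\xi_1z\}\times\mathbb R),$$
and define $F$ in the same way with $\xi_2$. The Hausdorff distance between two values of $E$ is exactly $\xi_1$ times the distance between the first coordinates of the arguments. The upper bound is immediate, and the lower bound follows by taking points far out on the lines. So (A1) and (A2) hold. Moreover, sequences in $K$ satisfy (17) whenever
$$\|u_{n+1}-u_n\|\le\xi_1\|x_{n+1}-x_n\|,\qquad\|v_{n+1}-v_n\|\le\xi_2\|y_{n+1}-y_n\|.\tag{32}$$
With $s_1=\alpha\rho_1$ and $s_2=\beta\rho_2$, the recursion (16) on $K$ reads
$$x_{n+1}=(1-s_1\Lambda_1)x_n-s_1\tau_1v_n,\qquad y_{n+1}=(1-s_2\Lambda_2)y_n-s_2\tau_2u_n.\tag{33}$$

If $M_1\le0$, take $y_n=u_n=v_n=0$ and $x_n=(1-s_1\Lambda_1)^n$. Then $|x_{n+1}-x_n|\ge s_1r_1$ for all $n$. The case $M_2\le0$ is symmetric.

Finally, let $M_1,M_2>0$ and $L\ge M_1M_2$. Write $1-s_i\Lambda_i=\theta_i(s_i)\zeta_i$ with $|\zeta_i|=1$. Put $x_0=y_0=0$ and
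$$x_{n+1}-x_n=L_1\zeta_1^n,\qquad y_{n+1}-y_n=M_1\zeta_2^n,$$
and define $v_n,u_n$ by (33). Taking differences in (33), we find
$$|v_{n+1}-v_n|=\frac{M_1L_1}{\tau_1}=\xi_2M_1,\qquad|u_{n+1}-u_n|=\frac{M_1M_2}{\tau_2}\le\xi_1L_1.$$
Thus (32) holds, and we have a run whose increments do not tend to zero. $\square$

**Remark 13.** We compare these results with [6] and record their limits.

(i) Theorem 11 of [6] assumes that $\alpha_n\to\alpha>0$, $\beta_n\to\beta>0$, $\theta_i(\rho_i)<1$, and
$$\beta\rho_2L_2<\alpha(1-\theta_1(\rho_1)),\qquad\alpha\rho_1L_1<\beta(1-\theta_2(\rho_2)).$$
Multiplying these inequalities gives $L<M_1(\rho_1)M_2(\rho_2)$. Since $M_i$ is nonincreasing and $0<M_i(\rho_i)\le\rho_i^{-1}$, this implies (20) for every pair of relaxation sequences. Theorem 10 therefore contains that result and needs no limits. For positive limits, Theorem 12 shows that (28) is the weakest condition on the constants that guarantees convergence of every run.

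(ii) The enlargement is strict. Let $\mu_i=1$ and $r_i=2$, so that [6] requires $\rho_i<1/2$. With $\rho_i=100$ and $\alpha_n=\beta_n=1/400$, Theorem 12 gives linear convergence whenever $L<(4-2\sqrt3)^2$.

(iii) Let $\mu_i=1$ and $\rho_i=5$, and assume (22). If $\beta_n/\alpha_n$ has a positive finite limit, convergence is guaranteed exactly when $L<1$. For arbitrary sequences and unrestricted $r_i$, it is guaranteed exactly when $L\le9/25$. Solvability for $L<\mu_1\mu_2$ can also be derived from Nadler's fixed point theorem [8], and we do not claim it as new.

(iv) If some $\rho_i\mu_i>1$ and $r_1,r_2$ are prescribed, Lemma 5(ii) gives convergence under (22) slightly beyond (23). So the counterexamples must use larger and larger Lipschitz constants as $L$ approaches that threshold. We do not determine the exact threshold for uncoordinated relaxations in this case with prescribed $r_1,r_2$ or prescribed dimension. The sharpness statements concern multivalued $E$ and $F$, and Theorem 12(iii), unlike Theorem 11, uses selections that are allowed by (17) but need not be nearest points.
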